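# Characterizing XML Twig Queries with Examples: Quadratic or Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of positive and negative examples *characterizes* a query if no other query of a given class is consistent with it. Staworko and Wieczorek showed that *anchored* twig queries have characterizing sets of polynomial size, using a construction that is cubic in the worst case. We determine how far the class can be enlarged and how small the examples can be made.

We introduce *moored* twig queries, which are strictly more expressive than anchored ones. Every moored query with $n$ nodes is characterized by examples having at most $4n^2$ nodes in total. This is optimal up to a constant factor, even for anchored queries. The class is optimal too: if a class contains the wildcard-free twig queries and is closed under composition, then either all its members are equivalent to moored queries, or it requires $2^{\Omega(n)}$ examples. Finally, we show that the worst-case number of examples for arbitrary twig queries is $2^{\Theta(n\log n)}$.

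**Keywords and phrases** Query characterization, Teaching dimension, Twig queries, Dichotomy

## 1 Introduction

A query can be explained by showing some documents that it accepts and some that it rejects. The explanation is complete when only one query, up to equivalence, agrees with it, and it is useful when it is short. Both properties depend on the class of queries under consideration, because a richer class leaves more alternatives to exclude.

Staworko and Wieczorek [12] studied this trade-off for twig queries, which are tree patterns with child edges, descendant edges, and the wildcard $\star$. They showed that every twig query has a finite characterizing set, but that a query with $n$ nodes may need $2^{\Omega(\sqrt n)}$ examples. Their main theorem [12, Theorem 7.3] states that sets of polynomial size suffice in the class of *anchored* twig queries, where no inner $\star$-node touches a descendant edge. Their negative examples can have $\Theta(n^3)$ nodes, as they do for $//a_1//\cdots//a_n$.

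In this paper we strengthen that theorem in both the class and the size, and prove that neither can be improved further. Anchoring excludes common queries such as $//\star[/\mathit{author}][/\mathit{title}]$ and $/\star[/\mathit{title}]//\mathit{price}$. These turn out to be harmless. We allow descendant edges to leave $\star$-nodes, and to enter those inner $\star$-nodes that have child edges to two different labels. We call the resulting queries *moored*. Every query that is not equivalent to a moored one can detect whether some edge of a document has been stretched, and composing such tests forces exponentially many examples.

The main contributions of the paper are:

- Every moored query with $n$ nodes has a characterizing set with at most $4n^2$ nodes in total, computable in polynomial time (Theorem 6.4).
- This set has the least possible number of examples, and quadratic size is unavoidable even for anchored queries (Proposition 6.5).
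- Up to equivalence, moored queries form the largest succinctly characterizable class that contains the $\star$-free queries and is closed under composition. Any such class that goes beyond them needs $2^{\Omega(n)}$ examples (Theorem 7.5).
- For arbitrary twig queries the worst-case number of examples is $2^{\Theta(n\log n)}$ (Theorem 4.3).

**Related work.** Characterizing sets are the teaching sets of Goldman and Kearns [6]. The closest work is [12]. From it we take the use of two positive examples, the recursive scheme of duplicating a subquery and weakening each copy, and the argument behind Lemma 3.3. Lemma 5.2 extends the anchoring technique of [11]. Canonical trees and their pumping come from Miklau and Suciu [9], as does the idea of simulating a union by sliding a path of tests along a longer path, which we use in Proposition 4.2. Classes larger than the anchored one have been studied for the purpose of minimization [7].

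Later work has addressed other languages. Ten Cate and Dalmau [1] obtain polynomial characterizations of c-acyclic conjunctive queries from *frontiers*, which are sets of minimal generalizations. Frontiers and characterizations have also been studied for description logics [3, 5, 8] and for temporal queries [4, 10]. The fragments of LTL with finite characterizations are classified in [2]. To our knowledge, the bounds of [12] have remained the best ones for twig queries.

**Organization.** Sections 2 and 3 give the definitions. Section 4 treats arbitrary twig queries. Section 5 introduces moored queries, and Section 6 constructs their characterizing sets. Section 7 proves the dichotomy, and Section 8 concludes.

## 2 Basic notions

We use the model of [12] with its standard, non-injective semantics. The set of labels $\Sigma$ is infinite, and all roots carry a fixed label $r\in\Sigma$.

**Trees.** A *tree* is finite, rooted, unordered, and labeled by elements of $\Sigma$. We write $\mathit{size}(t)$ for its number of nodes and $|t|$ for its number of edges. Depth and height are counted in edges. By $t|x$ we denote the subtree at node $x$ with its root relabeled $r$.

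**Queries.** A *twig query* is like a tree, except that non-root nodes may be labeled $\star$ and each edge is either a *child* edge ($/$) or a *descendant* edge ($//$). Thus every tree is also a query, and the notation above applies to queries. The class of all twig queries is $\mathit{Twig}$. We write queries in XPath style and omit the root.

To *graft* $p$ on a node $x$ of $s$ is to identify the root of a copy of $p$ with $x$, which keeps its label. Grafting on the root gives the *join* $s\oplus p$. The empty join is the one-node tree.

A *branch* is a query whose root has exactly one child, called its *top*. It has the form $/\alpha[g]$ or $//\alpha[g]$, where $\alpha$ labels the top and the query $g$ is grafted on the top. Every query is the join of its branches. For a non-root node $u$ of $q$, the branch $q[u]$ consists of the edge entering $u$ and the subtree at $u$. Deleting these from $q$ leaves the query $q-u$.

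**Embeddings.** An *embedding* of $p$ in a query or tree $s$ maps nodes of $p$ to nodes of $s$. It preserves the root and all labels other than $\star$, sends child edges to child edges, and sends descendant edges to downward paths of positive length. A tree $t$ *satisfies* $p$, written $t\models p$, if $p$ embeds in $t$. A tree satisfies $p\oplus p'$ iff it satisfies both queries. A join of trees satisfies a branch iff one of the joined trees does.

**Query containment and equivalence.** Let $L(p)$ be the set of trees satisfying $p$. We write $s\subseteq p$ for $L(s)\subseteq L(p)$ and $s\equiv p$ for $L(s)=L(p)$. Embeddings compose, so $s\subseteq p$ whenever $p$ embeds in $s$. The existence of an embedding can be tested in polynomial time [9].

**Canonical trees.** Let $\#\neq r$ be a label, chosen outside the given queries unless stated otherwise. Let $\ell$ assign a natural number to each descendant edge of $s$. The *canonical tree* $s^\ell$ is obtained by replacing $\star$ with $\#$ and inserting into each descendant edge $e$ a path of $\ell(e)$ nodes labeled $\#$, called *fillers*. We write $s^m$ when $\ell$ is constantly $m$, and we regard the nodes of $s$ as nodes of $s^\ell$. An embedding of $s$ in a tree has *profile* $\ell$ if it sends each descendant edge $e$ to a path with $\ell(e)$ intermediate nodes.

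▶ **Lemma 2.1** (cf. [9]). *Let $p$ and $s$ be twig queries, where $\#$ does not occur in $p$ but may occur in $s$.*

1. *If $s^\ell\models p$ and $s$ embeds in $t$ with profile $\ell$, then $t\models p$. Hence $s\subseteq p$ iff all canonical trees of $s$ satisfy $p$.*
2. *If $s^\ell\models p$ and $\ell(e)\ge \mathit{height}(p)$, then $p$ remains satisfied when $\ell(e)$ is increased.*

**Proof.** (1) The embedding extends to a map from $s^\ell$ to $t$ that preserves the root, the edges, and all labels other than $\#$. Compose it with an embedding of $p$ in $s^\ell$.

(2) Let $e=(x,y)$ have fillers $c_1,\dots,c_m$, and insert $c_0$ between $x$ and $c_1$. If a node of $p$ is mapped to $c_j$ and is reachable by child edges from a node mapped to $x$, remap it to $c_{j-1}$. Child edges are preserved, because no path of child edges in $p$ is long enough to lead from $x$ to $y$. Descendant edges are preserved, because their lower ends stay in place and their upper ends can only move up. ◀

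Let $t_q$ be built like $q^0$, but with a second new label in place of $\#$. Then $t_q\models q$, and

$$t_q\models p\ \text{ implies that \# does not occur in } p \text{ and } \mathit{height}(p)\le \mathit{height}(q). \tag{$*$}$$

## 3 Characterizing queries within a class

In this section we recall characterizability and define the classes to which the dichotomy applies.

An *example* is a tree marked positive or negative. A query is *consistent* with a set of examples if it is satisfied by all the positive ones and by none of the negative ones.

▶ **Definition 3.1** ([12]). A finite set of examples *characterizes* $q$ in a class $\mathcal Q$ if $q$ is consistent with it and every consistent query of $\mathcal Q$ is equivalent to $q$. The class is *succinctly characterizable* if every $q\in\mathcal Q$ has such a set of total size bounded by a fixed polynomial in $\mathit{size}(q)$.

▶ **Definition 3.2.** A class $\mathcal Q\subseteq\mathit{Twig}$ is *compositional* if it contains all $\star$-free twig queries, and grafting a member of $\mathcal Q$ on a non-$\star$ node of a member of $\mathcal Q$ always yields a member of $\mathcal Q$.

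Our exponential lower bounds rest on the following observation, implicit in [12, Proposition 4.2].

▶ **Lemma 3.3.** *Let $\mathcal Q$ be compositional, and let $q$ and $P_\sigma$, for $\sigma\in I$, belong to $\mathcal Q$. Suppose that $q\not\subseteq P_\sigma$ for every $\sigma$, and that each tree in $L(q)$ fails $P_\sigma$ for at most one $\sigma$. Then every set characterizing $q$ in $\mathcal Q$ has at least $|I|$ positive examples.*

**Proof.** The query $q\oplus P_\sigma$ is in $\mathcal Q$, is not equivalent to $q$, and rejects all negative examples. So some positive example fails $P_\sigma$. Different indices require different examples. ◀

## 4 Characterizability of arbitrary twig queries

In this section we determine how many examples the full class requires.

▶ **Proposition 4.1.** *Every twig query $q$ of size $n$ is characterized in $\mathit{Twig}$ by at most $n^{n-1}+n$ examples.*

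**Proof.** By [12, Proposition 4.1], some finite set $S$ characterizes $q$ in $\mathit{Twig}$. Let $b_1,\dots,b_k$, with $k<n$, be the branches of $q$. Let $t_i$ be the join of the negative examples of $S$ that fail $b_i$. Then $t_i$ fails $b_i$ too. Take $t_1,\dots,t_k$ as negative examples. As positive examples take $t_q$ and all $q^\ell$ where $\ell$ has values in $\{0,\dots,n-1\}$.

Let $p$ be consistent with these examples. Then $q\subseteq p$ by $(*)$ and Lemma 2.1. Each negative example of $S$ is part of some $t_i$ and therefore fails $p$. So $p$ is consistent with $S$, and $p\equiv q$. ◀

▶ **Proposition 4.2.** *For every $k\ge1$, some $\star$-free query of size $9k+5$ needs at least $k^k$ examples to be characterized in $\mathit{Twig}$.*

**Proof.** Write $(/\alpha)^j$ for $j$ consecutive steps $/\alpha$. For $1\le i,j\le k$ let

$$s=(/a)^k[//b_1]\cdots[//b_k],\qquad V=(/a)^{2k+1}[/b_1]\cdots[/b_k],$$
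$$A_{i,j}=//a\,(/\star)^{j-1}/b_i,\qquad B_{i,j}=(/\star)^{k+j+1}//b_i .$$

The tree $V$ satisfies every $A_{i,j}$ and $B_{i,j}$. A tree in which $s$ embeds with profile $(\ell_1,\dots,\ell_k)$ satisfies $A_{i,j}$ if $\ell_i<j$, and satisfies $B_{i,j}$ if $\ell_i>j$. If $\ell_i=j$, then $s^\ell$ satisfies neither.

Put $K=2k$ and take new labels $c,c',d$. The query $q$ has a path $w_1,\dots,w_{2K}$ attached below the root, using child edges only. These nodes are labeled $c$, except that $w_{K+1}$ is labeled $c'$. We graft $/d[V]$ on $w_{2K}$ and $/c/d[s]$ on $w_K$. The size of $q$ is $9k+5$.

For $\sigma\in\{1,\dots,k\}^k$, let $T_1,\dots,T_K$ list the queries $A_{i,\sigma_i}$ and $B_{i,\sigma_i}$. The query $P_\sigma$ has a path of $\star$-nodes $z_1,\dots,z_K$ below the root. The node $z_1$ is entered by a descendant edge and the others by child edges. We graft $/c//d[T_j]$ on $z_j$.

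Suppose $q$ embeds in $t$ with a profile other than $\sigma$. Then some $T_j$ holds at the image of the $d$-node carrying $s$. Map each $z_h$ to the image of $w_{K-j+h}$. The test at $z_j$ holds by the choice of $j$. Every other test is placed at the image of some $w_i$ with $i\neq K$ and $i<2K$, where it holds through $w_{i+1}$ and $V$. So $t\models P_\sigma$, and each tree in $L(q)$ fails at most one $P_\sigma$.

In $q^\sigma$, the only $d$-node at which any $T_j$ holds is the one carrying $V$. An embedding of $P_\sigma$ would therefore map $z_1,\dots,z_K$ to $K$ consecutive nodes among $w_1,\dots,w_{2K-1}$ while avoiding $w_K$. This is impossible, so $q\not\subseteq P_\sigma$, and Lemma 3.3 applies. ◀

▶ **Theorem 4.3.** *The worst-case number of examples needed to characterize a query of size at most $n$ in $\mathit{Twig}$ is $2^{\Theta(n\log n)}$.*

## 5 Moored twig queries

In this section we define our class and show that containment in its members is witnessed by embeddings.

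A node of a query or tree is *named* if its label is neither $\star$ nor the auxiliary label $\#$. It is a *fork* if child edges lead from it to two named nodes with different labels.

▶ **Definition 5.1.** A twig query is *moored* if it meets two conditions:

- **(M1)** Every $\star$-node entered by a child edge has an outgoing child edge.
- **(M2)** Every $\star$-node entered by a descendant edge is a leaf or a fork.

The class of moored queries is denoted by $\mathit{MoorTwig}$.

Condition (M1) is only a normal form. If a node violates it, turn its entering edge into a descendant edge. This preserves the language, because the image of that node can always be lifted to a child of the image of its parent. Repeating the step establishes (M1) without changing the size.

A query is *anchored* [12] if every $\star$-leaf is entered by a descendant edge and no inner $\star$-node touches one. Anchored queries are clearly moored. Both classes are compositional, because grafting on a non-$\star$ node does not affect the conditions at any $\star$-node.

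Call a node *solid* if it is named or a fork. Embeddings send solid nodes to solid nodes. Call a node *tied* if it lies on a downward path of child edges, possibly of length zero, from a solid node to a named node.

Suppose that (M1) holds, that $u$ is not a $\star$-leaf, and that neither $u$ nor any ancestor of $u$ violates (M2). Then $u$ is tied. Indeed, climbing child edges from $u$ as far as possible ends at a solid node, and we can descend from $u$ along child edges until we reach a named node. In particular, *in a moored query every node except the $\star$-leaves is tied.*

▶ **Lemma 5.2.** *Let $p,s$ be twig queries and $m\ge\max(1,\mathit{height}(p))$. Every embedding of $p$ in $s^m$ sends tied nodes of $p$ to tied nodes of $s$.*

**Proof.** Fillers are labeled $\#$ and have one child, so they are not solid. Since $m\ge 1$, the edges of $s^m$ between nodes of $s$ are exactly the child edges of $s$. Hence $s^m$ and $s$ have the same named nodes and the same forks.

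A path witnessing that a node of $p$ is tied is thus sent to a path of at most $m$ edges from a solid node of $s$ to a named node of $s$. Passing through the fillers of an edge takes $m+1$ edges. So the image path consists of child edges of $s$. ◀

▶ **Lemma 5.3.** *Let $p$ be moored, let $s$ be any twig query, and let $m\ge\max(1,\mathit{height}(p))$. Then $s\subseteq p$ iff $s^m\models p$ iff $p$ embeds in $s$.*

**Proof.** It suffices to turn an embedding of $p$ in $s^m$ into an embedding in $s$. By Lemma 5.2, only $\star$-leaves can be sent to fillers. These leaves are entered by descendant edges, so each can be moved down to the nearest node of $s$. ◀

It follows that $q=//\star[/a][/b]$ is equivalent to no anchored query $p$. Otherwise there would be embeddings in both directions. The image in $p$ of the $\star$-node of $q$ is an inner non-root node, so it is sent back to that $\star$-node. It is therefore an inner $\star$-node entered by a descendant edge, a contradiction. Thus moored queries are strictly more expressive than anchored ones.

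A query $q$ is *reduced* if it has no distinct siblings $u,u'$ with $q[u']\subseteq q[u]$.

▶ **Lemma 5.4.** *A moored query can be transformed in polynomial time into an equivalent reduced moored query of no greater size. Anchored queries remain anchored.*

**Proof.** While there are such siblings, replace $q$ by the equivalent query $q-u$. They can be found using Lemma 5.3. The parent of $u$ does not become a leaf, so anchoring is preserved. If $u$ is entered by a child edge, the embedding of $q[u]$ in $q[u']$ sends $u$ to $u'$. Then $u'$ is entered by a child edge too, and it has the label of $u$ if $u$ is named. So (M1) and (M2) still hold at the parent. ◀

## 6 Characterizability of moored twig queries

In this section we construct characterizing sets of quadratic size. We build the negative examples directly as trees. A subquery is stretched far only when it must be kept from satisfying a sibling, and then only by the size of that sibling. A rank argument shows that a single filler per edge suffices in all other copies.

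### 6.1 Negative examples

Let $\langle m,c,t\rangle$ be the tree in which the root is followed by a path of $m$ fillers and then by a node labeled $c$, called the *head*, with $t$ grafted on the head.

We define trees $N(b)$ and $N_i(g)$ by mutual recursion on reduced moored branches $b$ and queries $g$. If $g$ has branches $b_1,\dots,b_k$, then

$$N_i(g)=N(b_i)\ \oplus\ \bigoplus_{j\neq i} b_j^{\,|b_i|}\qquad(1\le i\le k).$$

Let $b$ be $/\alpha[g]$ or $//\alpha[g]$. Put $\delta=0$ in the first case and $\delta=1$ in the second. Put $c=\#$ if $\alpha=\star$, and $c=\alpha$ otherwise. Then $N(b)$ is the join of the following *components*:

- **(C1)** $\langle\delta,c,N_i(g)\rangle$, for $1\le i\le k$;
- **(C2)** $\langle 0,\#,g^1\rangle$, if $\alpha\ne\star$;
- **(C3)** $\langle |b|,c,g^1\rangle$, if $b$ begins with a child edge.

They weaken, respectively, the part of $b$ below the top, the label of the top, and the first edge. For instance, $N(//\star)$ is the one-node tree, and

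$$N(//\star[/a][/d])\;=\;/\#/\#[/\#][/\#/a][/d]\ \oplus\ /\#/\#[/\#][/\#/d][/a].$$

▶ **Lemma 6.1.** *$N(b)\not\models b$ and $N_i(g)\not\models b_i$.*

**Proof.** The *rank* of a tree or query is the largest number of solid non-root nodes on a downward path. Say that a tree $t$ is *bounded by* a query $g$ if

- $\mathit{rank}(t)\le\mathit{rank}(g)$, and
- each named child of the root of $t$ has the label of a node joined to the root of $g$ by a child edge.

For $m\ge1$ the tree $g^m$ is bounded by $g$, and boundedness is preserved by taking joins on both sides. Consider a component of $N(b)$ whose grafted tree is bounded by $g$. Its head is solid only if the top of $b$ is solid. The child of its root is named only if $b=/\alpha[g]$ and that child is labeled $\alpha$. So the component is bounded by $b$. By induction, $N(b)$ is bounded by $b$ and $N_i(g)$ is bounded by $g$.

We now prove the lemma by induction. The tree $N(b_i)$ fails $b_i$ by the induction hypothesis. For $j\ne i$ we have $b_j\not\subseteq b_i$, so $b_j^{|b_i|}$ fails $b_i$ by Lemma 5.3. Hence $N_i(g)\not\models b_i$.

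It remains to show that no component satisfies $b$. The top $u$ of $b$ cannot be sent to the head of (C1), because $N_i(g)\not\models g$. It cannot be sent to the head of (C2), because the labels differ.

If $b$ begins with a child edge, this leaves only (C3). By (M1), some named non-root node of $b$ is reachable from the root by child edges. But all nodes of (C3) at depths $1,\dots,|b|$ are fillers.

If $b$ begins with a descendant edge, then either $b=//\star$ and there are no components, or $u$ is solid by (M2). A solid node cannot be sent to a filler, so $u$ would be sent strictly below a head. The tree grafted on that head would then have rank at least $\mathit{rank}(g)+1$, although it is bounded by $g$. ◀

▶ **Lemma 6.2.**

1. *If $p$ is a moored branch with $b\subseteq p$ and $p\not\subseteq b$, then $N(b)\models p$.*
2. *If $p$ is a moored query with $g\subseteq p$ and $p\not\subseteq g$, then $N_i(g)\models p$ for some $i$.*

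**Proof.** We use simultaneous induction.

(2) Choose $i$ with $p\not\subseteq b_i$, and let $p'$ be any branch of $p$. Then $p'\not\subseteq b_i$. By Lemma 5.3, $p'$ embeds in $g$ and hence in some $b_j$. If $j=i$, then $N(b_i)\models p'$ by (1). If $j\neq i$, then $b_j^{|b_i|}\models p'$. So $N_i(g)$ satisfies every branch of $p$.

(1) Let $p$ be $/\beta[g']$ or $//\beta[g']$. By Lemma 5.3, it embeds in $b$.

Suppose first that the top of $p$ is sent strictly below the top of $b$. Then $p$ begins with a descendant edge and embeds in some branch $b_j$ of $g$. It is enough to find a head at which $b_j$ holds. If (C2) or (C3) is present, its head will do. Otherwise the top of $b$ is an inner $\star$-node entered by a descendant edge, and hence a fork. Then $k\ge2$, and we use (C1) with any $i\ne j$.

Suppose now that top is sent to top. Then $g\subseteq g'$ and $\beta\in\{\alpha,\star\}$, and $p$ begins with a child edge only if $b$ does. If $g'\not\subseteq g$, then by (2) some $N_i(g)$ satisfies $g'$, and the corresponding component (C1) satisfies $p$. If $g'\equiv g$, then $p\not\subseteq b$ leaves two possibilities. Either $\beta=\star\neq\alpha$, and (C2) satisfies $p$. Or $p$ begins with a descendant edge and $b$ with a child edge, and (C3) satisfies $p$. ◀

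▶ **Lemma 6.3.** *$|N(b)|\le3|b|^2$ and $\sum_i|N_i(g)|\le 3|g|^2$.*

**Proof.** We use induction and the bound $|s^m|\le(m+1)|s|$. Let $n_i=|b_i|\ge 1$ and $n=|g|=\sum_i n_i$. Then

$$\sum_i|N_i(g)|\le 3\sum_i n_i^2+\sum_{i\ne j}(n_i+1)n_j\le3\sum_i n_i^2+2\sum_{i\neq j}n_in_j\le 3n^2 .$$

So the components (C1) have at most $3n^2+(\delta+1)n$ edges together. Component (C2) has at most $2n+1$ edges. Component (C3), present only when $\delta=0$, has at most $3n+2$. For either value of $\delta$, the total is at most $3n^2+6n+3=3|b|^2$. ◀

### 6.2 The characterizing set

For a reduced moored query $q$ with $n$ nodes and $k$ branches, let

$$\mathit{Char}(q)=\{(t_q,+),(q^n,+)\}\cup\{(N_i(q),-)\mid 1\le i\le k\}.$$

The query $q$ is consistent with this set by Lemma 6.1. Let $p$ be any consistent moored query. By $(*)$ and Lemma 5.3, the positive examples give $q\subseteq p$. By Lemma 6.2, the negative examples then give $p\subseteq q$. By Lemma 6.3, the total number of nodes is at most

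$$n+n^2+3(n-1)^2+(n-1)\le 4n^2 .$$

Together with Lemma 5.4, this proves our upper bound.

▶ **Theorem 6.4.** *Every moored twig query of size $n$ is characterized in $\mathit{MoorTwig}$ by a set of examples with at most $4n^2$ nodes in total, computable in polynomial time. In particular, the same bound holds in the class of anchored twig queries.*

▶ **Proposition 6.5.**

1. *In every compositional class and for every $n\geq 4$, there is a query of size $n$ whose characterizing sets all contain a tree with at least $(n-2)^2$ nodes.*
2. *No set characterizing a reduced moored query $q$ in $\mathit{MoorTwig}$ has fewer examples than $\mathit{Char}(q)$. If $q$ is anchored, this also holds in the anchored class.*

**Proof.** (1) Let $k=n-2$ and $q=/c[/a_1]\cdots[/a_k]$. Let $p$ be the join of the $k$ queries obtained from $q$ by deleting one leaf. Then $p$ properly contains $q$, so some negative example satisfies $p$. In that example the $k$ nodes of $p$ labeled $c$ have distinct images, since otherwise $q$ would hold. Each image has at least $k-1$ children, which gives at least $k^2$ nodes.

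(2) Let $q$ have branches $b_1,\dots,b_k$. Deleting $b_i$ gives a query of the same class that properly contains $q$, as $N_i(q)$ shows. So some negative example fails $b_i$ and no other branch. Hence $k$ negative examples are needed.

A positive example is needed to exclude $q\oplus/z$ for a new label $z$. Suppose there is only one, $t$. Then $t$, read as a query, is consistent, so $t\equiv q$. By Lemma 5.3 there are embeddings of $q$ in $t$ and of $t$ in $q$. Their composition is the identity on $q$. Indeed, a topmost moved node cannot be sent into the subtree of a sibling, because $q$ is reduced, and it cannot be sent below itself, by height. So the embedding of $t$ in $q$ is onto, and $q$ has no $\star$-nodes and no descendant edges. In that case $t_q=q^n$, and $\mathit{Char}(q)$ also has only one positive example. ◀

## 7 Characterizability beyond moored twig queries

In this section we show that Theorem 6.4 covers every succinctly characterizable compositional class.

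Call a twig query $p$ *splitting* if there are $\star$-free queries $s$ and $p'$ with

$$L(s)\subseteq L(p)\cup L(p'),\qquad s\not\subseteq p,\qquad s\not\subseteq p'.$$

For example, $/\star//a$ is splitting, with $s=//a$ and $p'=/a$. The property depends only on $L(p)$. A moored query $p$ is never splitting: for large $m$ the tree $s^m$ satisfies $p$ or $p'$, and Lemma 5.3 applies to both.

### 7.1 Splitting queries force exponentially many examples

▶ **Lemma 7.1.** *If a compositional class contains a splitting query, then for every $k$ it contains a $\star$-free query of size $O(k)$ that needs at least $2^k$ examples.*

**Proof.** Let $p_0$ be splitting, as witnessed by $s$ and $p_1$. For $h\in\{0,1\}$, choose a tree $t_h$ that satisfies $s$ and fails $p_h$. Choose a tree $V$ that satisfies both $p_0$ and $p_1$. Let $c,d_1,\dots,d_{k+1}$ be new labels.

The query $q$ has a path $x_1,y_1,\dots,x_k,y_k$ of $c$-nodes attached below the root, using child edges only. We graft $/d_i[s]$ on $x_i$, and both $/d_i[V]$ and $/d_{i+1}[V]$ on $y_i$.

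For $\sigma\in\{0,1\}^k$, the query $P_\sigma$ has a path $z_1,\dots,z_{k+1}$ of $c$-nodes attached below the root, using descendant edges only. We graft $/d_j[p_{\sigma_j}]$ on $z_j$ for $j\le k$, and $/d_{k+1}$ on $z_{k+1}$. All these queries belong to the class.

Fix an embedding of $q$ in a tree $t$. Suppose $p_{\sigma_i}$ holds at the image of the $d_i$-child of $x_i$. Then $t\models P_\sigma$: send $z_j$ to the image of $y_j$ for $j<i$, of $x_i$ for $j=i$, and of $y_{j-1}$ for $j>i$. For every $i$, one of $p_0,p_1$ holds at that image. Two distinct vectors differ at some $i$, so $t$ fails at most one $P_\sigma$.

Now replace the copy of $s$ under each $x_i$ by $t_{\sigma_i}$. The resulting tree satisfies $q$, and no $z_j$ can be sent to any $x_i$ in it. The $k$ nodes $y_i$ cannot host a path of $k+1$ nodes, so $q\not\subseteq P_\sigma$. Lemma 3.3 applies. ◀

### 7.2 Non-splitting queries are moored

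We first show that a non-splitting query cannot become true merely because an edge is stretched.

▶ **Lemma 7.2.** *Let $p$ be non-splitting and let $e=(x,y)$ be an edge of a tree $t$. Suppose that $y$ is an inner node or has no sibling with the same label. If inserting $\ell$ fillers into $e$ yields a tree satisfying $p$ for all sufficiently large $\ell$, then $t\models p$.*

**Proof.** Suppose $t\not\models p$. Insert the largest number of fillers for which $p$ still fails. Call the result $t$ again, and let $e=(x,y)$ be the edge now entering $y$. The assumption on $y$ persists, and inserting any positive number of fillers into $e$ makes $p$ true.

Obtain $t'$ by attaching a leaf with a new label $z$ to $y$ if $y$ is an inner node, and to $x$ otherwise. Then $t'\not\models p$, because only $\star$-leaves could be sent to the new leaf, and they could use one of its siblings instead.

Read $t'$ as a $\star$-free query, and let $s$ be $t'$ with $e$ turned into a descendant edge. The tree $t'$ shows that $s\not\subseteq p$. If $s$ embeds in a tree so that $e$ is sent to an edge, that tree satisfies $t'$. If $e$ is sent to a longer path, the tree satisfies $p$ by Lemma 2.1(1). Thus $L(s)\subseteq L(p)\cup L(t')$.

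Finally, insert into the edge $e$ of $t'$ one node with a further new label. The result satisfies $s$ and fails $t'$. Indeed, if $y$ is an inner node, the only $z$ is at the wrong depth. If $y$ is a leaf, the parent of the only $z$ has no child with the label of $y$. So $s\not\subseteq t'$, and $p$ is splitting, a contradiction. ◀

The next lemma will let a filler play the role of a $\star$-node that is not a fork.

▶ **Lemma 7.3.** *Let $g$ be a query that satisfies (M1), has at least one edge, and whose root is not a fork. There is a tree $t\models g$ whose root has exactly one child and such that $t|z\not\models g$ for every non-root node $z$. Moreover, we can require that this child be an inner node or carry a prescribed new label.*

**Proof.** Suppose first that all branches of $g$ begin with descendant edges. Take a smallest tree satisfying $g$, and move all but one of the subtrees of its root under the remaining child. The result still satisfies $g$ and has the same size, so none of its proper subtrees satisfies $g$.

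Otherwise, by (M1), some named non-root node of $g$ is reachable from the root by child edges. Let $h=\mathit{height}(g)$. Since the root is not a fork, the named nodes joined to it by child edges share one label $a$. If there are none, let $a=\#$.

For each branch of $g$ that begins with a descendant edge, take its canonical tree with $m$ fillers on the first edge and none elsewhere. Let $C_m$ be the join of these trees. Define

$$U_0=g^0\oplus C_{2h},\qquad U_{j+1}=\bigoplus\{\,U_j|z \;:\; z\text{ is a child of the root of }U_j\,\}.$$

Then $U_0\models g$. The tree $U_h=C_h$ has no named node at depths $1,\dots,h$, so it fails $g$. Choose $j<h$ with $U_j\models g$ and $U_{j+1}\not\models g$, and let $t'=/a[U_{j+1}]$.

We have $t'\models g$. The branches beginning with descendant edges hold because $U_{j+1}$ contains $C_{2h-j-1}$. For a branch $/\alpha[g']$, we have $\alpha\in\{a,\star\}$, and $g'$ holds at a child of the root of $U_j$ and hence in $U_{j+1}$.

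Let $z$ be a lowest node with $t'|z\models g$. It is not the child of the root, because $U_{j+1}\not\models g$. It is not a copy of a non-root node of $g$, because the subtrees at such nodes have height below $h$. So $z$ is the root or a filler, and it has exactly one child. Take $t=t'|z$.

For the last assertion, suppose that the child of the root of $t$ is a leaf. Then $g$ has height 1. If $g$ has a named leaf, attach a $\#$-leaf to that child. Otherwise give the child the prescribed label. Either change preserves the required properties. ◀

▶ **Lemma 7.4.** *Every non-splitting twig query is equivalent to a moored query of no greater size.*

**Proof.** Let $p$ be an equivalent query of minimum size, normalized to satisfy (M1). By minimality,

$$p-w\not\subseteq p\quad\text{for every non-root node } w. \tag{$**$}$$

Suppose that (M2) fails. Let $x$ be a topmost node violating it, and let $v$ be the parent of $x$. All proper ancestors of $x$ are tied. Apply Lemma 7.3 to $p|x$, prescribing a label that differs from $\#$ and does not occur in $p$. This gives a tree $t$.

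Let $m=\mathit{height}(p)$, let $T$ be $(p-x)^m$ with $t$ grafted on $v$, and let $Y$ be the set of non-root nodes of $t$. Inserting one or more fillers into the edge from $v$ to $Y$ makes $p$ true, because $x$ can be sent to the last filler. By Lemma 7.2, there is an embedding $\lambda$ of $p$ in $T$ itself. By the choice of $t$, we have $\lambda(x)\notin Y$.

*Step 1: $\lambda$ sends every tied node of $p$ into $Y$ or to a tied node of $p$.*

We have $T=s^m$, where $s$ is obtained by grafting $t$ on the node $v$ of $p-x$ and replacing $\#$ with $\star$. By Lemma 5.2, it suffices to show that a node $u$ of $p-x$ that is tied in $s$ is tied in $p$. We know this if $u$ is $v$ or an ancestor of $v$. Otherwise the path witnessing that $u$ is tied avoids $Y$. If it starts at a node other than $v$, that node is solid in $p$ as well. If it starts at $v$, we extend it upwards to a solid node of $p$, which is possible because $v$ is tied.

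*Step 2: some node $w$ that has a sibling satisfies $(p-w)^m\models p$.*

Let $w$ be the topmost node on the path from the root to $x$ with $\lambda(w)\ne w$. It exists because $x$ is not a node of $T$. The parent of $w$ is fixed by $\lambda$. We claim that $\lambda(w)$ lies in the part $p[w']^m$ of $T$ for some sibling $w'$ of $w$.

If $w=x$, this follows from $\lambda(x)\notin Y$. Otherwise $w$ is tied, so by Step 1 it is not sent to a filler on its entering edge. If the claim fails, $\lambda(w)$ is therefore a proper descendant of $w$.

Put $w_0=w$, and put $w_{i+1}=\lambda(w_i)$ as long as $w_i\notin Y$. By Step 1, each such $w_i$ is a tied node of $p$, so the sequence is well defined. It descends strictly, because $\lambda$ preserves proper descendants. Since $T$ is finite, there is an $i$ with $w_i\notin Y$ and $w_{i+1}\in Y$. Then $w_i$ is $v$ or an ancestor of $v$, so $\lambda(x)$ lies below $w_{i+1}$ and belongs to $Y$. This contradiction proves the claim.

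Using $\lambda$ on the subtree of $w$ and the identity elsewhere now embeds $p$ in $(p-w)^m$.

*Step 3: every canonical tree of $p-w$ satisfies $p$.*

Let $u$ be the lower end of a descendant edge of $p-w$. In every canonical tree of $p-w$, the node $u$ meets the assumption on $y$ in Lemma 7.2. To see this, suppose that $u$ is a leaf with an equally labeled sibling. Since $w$ has a sibling, $u$ is also a leaf of $p$. Its parent in $p$ has another proper descendant, which can be chosen with the label of $u$ if $u$ is named. So $p$ embeds in $p-u$, contrary to $(**)$.

Let $e_1,\dots,e_d$ be the descendant edges of $p-w$. We show by induction on $j$ that $(p-w)^\ell\models p$ whenever $\ell(e_i)\ge m$ for all $i>j$. The case $j=0$ follows from Step 2 and Lemma 2.1(2). For $j>0$, apply Lemma 7.2 to the edge of $(p-w)^\ell$ that enters the lower end of $e_j$. Inserting sufficiently many fillers there makes $p$ true by the induction hypothesis. The case $j=d$ completes the step.

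By Lemma 2.1(1) we obtain $p-w\subseteq p$, contrary to $(**)$. Hence $p$ is moored. ◀

A twig query is thus splitting exactly when it is not equivalent to a moored query. Combining Theorem 6.4 with Lemmas 7.1 and 7.4 gives the dichotomy.

▶ **Theorem 7.5.** *Let $\mathcal Q$ be a compositional class of twig queries.*

1. *If every member of $\mathcal Q$ is equivalent to a moored query, then every $q\in\mathcal Q$ of size $n$ is characterized in $\mathcal Q$ by examples with at most $4n^2$ nodes in total.*
2. *Otherwise, there are queries in $\mathcal Q$ of size at most $n$ that need $2^{\Omega(n)}$ examples.*

*In particular, $\mathit{MoorTwig}$ is, up to equivalence of queries, the largest succinctly characterizable compositional class.*

## 8 Conclusions and future work

We have extended the succinct characterizability of anchored twig queries to moored queries and lowered the size of the examples from cubic to quadratic. The size is optimal, and so is the class among compositional ones. No compositional class has a worst case strictly between quadratic and exponential. For the full class of twig queries, the number of examples is $2^{\Theta(n\log n)}$.

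**Future work.** The dichotomy concerns classes of queries. It would be interesting to identify the individual queries that have small characterizing sets in $\mathit{Twig}$, and to determine the optimal size of the examples there. Our constructions, like those of [12], use labels that do not occur in the query. Fixed finite alphabets and documents constrained by a schema therefore call for different methods.

## References

1. B. ten Cate and V. Dalmau. Conjunctive queries: Unique characterizations and exact learnability. In *ICDT*, 2021. arXiv:2008.06824.
2. B. ten Cate, D. Fisman, R. Ohayon, and P. Sestic. Characterizing LTL formulas by examples. In *MFCS*, 2026. arXiv:2604.22097.
3. B. ten Cate, R. Koudijs, and A. Ozaki. On the power and limitations of examples for description logic concepts. In *IJCAI*, 2024.
4. M. Fortin, B. Konev, V. Ryzhikov, Y. Savateev, F. Wolter, and M. Zakharyaschev. Unique characterisability and learnability of temporal instance queries. In *KR*, 2022. arXiv:2205.01651.
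5. M. Funk, J. C. Jung, and C. Lutz. Frontiers and exact learning of ELI queries under DL-Lite ontologies. In *IJCAI*, 2022.
6. S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50(1):20–31, 1995.
7. B. Kimelfeld and Y. Sagiv. Revisiting redundancy and minimization in an XPath fragment. In *EDBT*, pages 61–72, 2008.
8. F. Kriegel. The distributive, graded lattice of EL concept descriptions and its neighborhood relation. In *CLA*, 2018.
9. G. Miklau and D. Suciu. Containment and equivalence for a fragment of XPath. *Journal of the ACM*, 51(1):2–45, 2004.
10. V. Ryzhikov, F. Wolter, and M. Zakharyaschev. The space of fitting queries for temporal data examples. arXiv:2612.18254, 2026.
11. S. Staworko and P. Wieczorek. Learning twig and path queries. In *ICDT*, 2012. arXiv:1106.3725.
12. S. Staworko and P. Wieczorek. Characterizing XML twig queries with examples. In *ICDT*, 2015. doi:10.4230/LIPIcs.ICDT.2015.144.
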